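# Complexity of decomposition for stochastic optimization problems with nonlinear dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many expected value subproblems are needed to solve, with accuracy $\varepsilon$, a concave stochastic optimization problem with $m$ second order dominance constraints. For deterministic methods, and for feasible problems whose objective and benchmarks are scaled to $[0,1]$, the answer is $m\varepsilon^{-1/3}$ up to logarithmic factors. The upper bound uses only expected utility problems, solved with tolerance about $\varepsilon^{4/3}/m$. It needs no constraint qualification and does not depend on the number of scenarios or decision variables. The lower bound allows exact solutions and arbitrary scenario-dependent concave integrands. Methods that only put prices on the outcomes need at least order $\varepsilon^{-2}$ subproblems. For $d$-dimensional outcomes in the increasing concave order the answer is $m\varepsilon^{-d/(d+2)}$, up to logarithmic factors, for every fixed $d\ne3$. For $d=3$ we place the exponent between $3/5$ and $2/3$.

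**Key words.** Stochastic Programming – Stochastic Dominance – Decomposition – Oracle Complexity – Utility Functions

## 1. Introduction

A dominance constraint requires that every risk-averse decision maker weakly prefer our random outcome to a given benchmark. Dentcheva and Ruszczyński [7, 8] showed that the Lagrange multiplier of such a constraint is a utility function. In [8] they used this duality to reduce problems with several nonlinear dominance constraints to a sequence of ordinary stochastic programs. We determine how long such a sequence has to be.

We consider the problem

$$\max\ h(z):=\mathbb E[H(z)] \tag{1}$$

$$\text{subject to } G_i(z)\succeq Y_i,\quad i=1,\dots,m,\qquad z\in Z. \tag{2}$$

The set $Z$ is a convex subset of a real vector space. The outcome $H(z)$ is an integrable random variable, and each $G_i(z)$ is an integrable random vector in $\mathbb R^d$. The setting of [8] is $d=1$. Throughout the paper we assume:

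**(A)** The operators $H$ and $G_i$ are concave, almost surely and coordinatewise. The benchmarks $Y_i$ take values in $[0,1]^d$, we have $0\le h\le1$ on $Z$, and the constraints (2) are feasible.

Any bounded objective and bounded benchmarks can be scaled in this way. The outcomes $G_i(z)$ may be unbounded.

Let $\mathcal U$ be the set of concave functions $u:\mathbb R^d\to\mathbb R$ with all partial slopes in $[0,1]$, that is, with $u(x')-u(x)\le|(x'-x)_+|_1$ for all $x,x'$. Put

$$\Delta(X,Y)=\sup_{u\in\mathcal U}\mathbb E[u(Y)-u(X)].$$

The relation $X\succeq Y$ means that $\Delta(X,Y)=0$; this is the increasing concave order. For $d=1$, every $u\in\mathcal U$ is a limit, up to additive constants, of convex combinations of the functions $-(\eta-\cdot)_+$. Hence

$$\Delta(X,Y)=\sup_{\eta\in\mathbb R}\big\{\mathbb E(\eta-X)_+-\mathbb E(\eta-Y)_+\big\},$$

which is the largest violation of second order dominance on the whole line.

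The function $\Delta(z)=\sum_i\Delta(G_i(z),Y_i)$ is convex. If $h^*$ denotes the optimal value of (1)–(2), we call $z\in Z$ an *$\varepsilon$-solution* when $h(z)\ge h^*-\varepsilon$ and $\Delta(z)\le\varepsilon$.

A *subproblem* is an expected value problem without dominance constraints:

$$\max_{z\in Z}\ \mathbb E\big[U\big(\omega,H(z),G_1(z),\dots,G_m(z)\big)\big], \tag{3}$$

where $U(\omega,\cdot)$ is finite and concave. Two cases arise from duality:

$$\max_{z\in Z}\ \mathbb E\Big[\lambda H(z)+\sum_iu_i(G_i(z))\Big],\qquad \lambda\in[0,1],\ u_i\in\mathcal U, \tag{4}$$

$$\max_{z\in Z}\ \mathbb E\Big[\lambda H(z)+\sum_i\langle\theta_i,G_i(z)\rangle\Big],\qquad \theta_i\in\mathcal L_\infty^d. \tag{5}$$

The method of [8] splits each constraint into $G_i(z)\ge X_i\succeq Y_i$ and solves the price problems (5). Augmented Lagrangians of the splitting constraints, with the $X_i$ fixed, also have the form (3).

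Cutting plane and augmented Lagrangian methods for dominance constraints are developed in [19, 9, 6]. A rate $T^{-1/2}$ for $T$ stochastic gradient steps is proved in [5], in a different model of computation. For the number of subproblems, the best published tools that we know are general methods [17] applied to the dual. For $d=1$ and fixed $m$, they give order $\varepsilon^{-2}$ with subgradients, and about $\varepsilon^{-1/2}$ with centers of gravity after the utility functions are discretized.

We prove that, under (A), deterministic methods need

$$m\,\varepsilon^{-1/3}\ \text{ subproblems for } d=1,\qquad m\,\varepsilon^{-d/(d+2)}\ \text{ for every fixed } d\neq3,$$

and that these numbers suffice, up to logarithmic factors, if the subproblems are solved with a polynomially small tolerance. For $d=3$ our bounds do not meet. The upper bound uses only (4), while the lower bound holds for all of (3). Thus utility functions are essentially the best coordination signals that an expected value solver can receive. Prices are much weaker: with (5), order $\varepsilon^{-2}$ is necessary.

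The upper bound rests on the fact that concavity of the outcomes makes a slightly perturbed dual functional smooth. Each subproblem then yields either a decrease of the dual value or a deep cut in the space of utility functions. The lower bound uses the Borsuk–Ulam theorem.

Section 2 constructs the smoothed dual functional. Section 3 bounds the number of deep cuts. Section 4 presents the method, and Section 5 proves the lower bounds.

## 2. The smoothed dual functional

The letter $C$ denotes positive constants that depend only on $d$. Operations on vectors are coordinatewise, with $0/0=0$. The Euclidean norm is $|\cdot|$.

**Definition 1.** A *decomposition method* knows $Z$, the probability space, the benchmarks and $\varepsilon$. It submits subproblems (3), each chosen deterministically from the earlier answers. The solver may return any point of $Z$ whose value is within a tolerance $\zeta\ge0$ of the supremum. The method may evaluate $H$ and the $G_i$ at convex combinations of returned points, and has no other access to them. It ends by naming a point of $Z$. Only subproblems are counted.

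In Sections 2–4 we fix $\varepsilon\in(0,1/2]$ and put

$$\gamma=\begin{cases}d/(d+2),&d\ne3,\\2/3,&d=3,\end{cases}\qquad K=\varepsilon^{-\gamma},\qquad L=\log(2m/\varepsilon).$$

Let $J$ be the least integer with $md\,2^{-J}\le\varepsilon$. Partition $[0,1]^d$ into $N=2^{Jd}$ dyadic cubes, and let $\Gamma$ be the set of their centers. Let $S$ be the simplex of probability vectors on $\Gamma$. Define $\nu_i\in S$ by moving $Y_i$ to the center of its cube. Then

$$\Big|\sum_i\big(\langle\nu_i,u_i\rangle-\mathbb E\,u_i(Y_i)\big)\Big|\le\varepsilon\quad\text{for all } u\in\mathcal U^m. \tag{6}$$

Put $\tau=\varepsilon/(m\log N)$ and $\bar p=\sum_{y\in\Gamma}p(y)y$. With every vector $w\in\mathbb R^\Gamma$ we associate the function

$$u_w(x)=\max_{p\in S}\Big\{\langle p,w\rangle-|(\bar p-x)_+|_1-\tau\sum_{y\in\Gamma}p(y)\log p(y)\Big\}. \tag{7}$$

The expression in braces is jointly concave in $(p,x)$ and belongs to $\mathcal U$ as a function of $x$. Hence $u_w\in\mathcal U$. By strict concavity, the maximizer $p_w(x)$ is unique and continuous in $x$.

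The point $\bar p$ plays the part of the split variable of [8], and $p$ is a coupling with the benchmark, as in [15, 1]. The entropy term is the smoothing used in [18, 4].

Fix $\lambda\in(0,1]$ and let $\varphi(z)=\lambda h(z)-\Delta(z)$. For $v=(v_1,\dots,v_m)\in(\mathbb R^\Gamma)^m$ define

$$f(z,v)=\lambda h(z)+\sum_i\Big(\mathbb E\,u_{v_i}(G_i(z))-\langle\nu_i,v_i\rangle\Big),\qquad D(v)=\sup_{z\in Z}f(z,v).$$

The value $D(v)$ is finite, and finding it is a subproblem of type (4). Moreover $D(0)\le1+\varepsilon$. With a pair $(z,v)$ we associate $\pi=\pi(z,v)\in S^m$ by

$$\pi_i=\mathbb E\,p_{v_i}(G_i(z)).$$

**Lemma 1.** *For all $z\in Z$ and all $v,v'$:*

(i) $f(z,v)\ge\varphi(z)-\varepsilon$;

(ii) *if $v$ is the restriction to $\Gamma$ of some $u\in\mathcal U^m$, then*
$$f(z,v)\le\lambda h(z)+\sum_i\mathbb E[u_i(G_i(z))-u_i(Y_i)]+2\varepsilon;$$

(iii) $f(z,v')\ge f(z,v)+\langle\pi(z,v)-\nu,\,v'-v\rangle$.

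*Proof.* Point masses in (7) give $u_w\ge w$ on $\Gamma$. Together with (6), this proves (i).

In (ii), we have $\langle p,v_i\rangle\le u_i(\bar p)\le u_i(x)+|(\bar p-x)_+|_1$. Hence $u_{v_i}\le u_i+\tau\log N$, and (6) applies again.

For (iii), use $p_{v_i}(x)$ as a candidate in the definition of $u_{v_i'}(x)$. □

We measure the distance from $\pi\in S^m$ to $\nu$ by

$$\chi(\pi)=\sum_{i,y}\frac{(\pi_i(y)-\nu_i(y))^2}{\pi_i(y)+\nu_i(y)}.$$

The next lemma concerns a damped step of Sinkhorn's type (see [4]). Its point is that the decrease survives when the decision $z$ is optimized again.

**Lemma 2.** *Suppose that $f(z,v)\ge D(v)-\zeta$. Let $\pi=\pi(z,v)$ and*

$$v^+=v-\frac\tau4\,\frac{\pi-\nu}{\pi+\nu}. \tag{8}$$

*Then $D(v^+)\le f(z,v)+2\zeta-\tau\chi(\pi)/8$.*

*Proof.* For $a,b\ge0$ we have

$$\frac{a\log a+b\log b}{2}-\frac{a+b}{2}\log\frac{a+b}{2}\ge\frac{(a-b)^2}{4(a+b)}. \tag{9}$$

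This is a rescaling of $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$.

Write $v^+=v+\tau s$, so that all coordinates of $s$ lie in $[-1/4,1/4]$. Take any $z'\in Z$ and put $\pi'=\pi(z',v^+)$. In the definition of $f(\frac{z+z'}2,v)$, use as a candidate the average of $p_{v_i}(G_i(z))$ and $p_{v_i^+}(G_i(z'))$. Apply the concavity of $H$ and $G_i$, inequality (9), and Jensen's inequality for the convex function $(a-b)^2/(a+b)$. We obtain

$$f\Big(\frac{z+z'}2,v\Big)\ge\frac12f(z,v)+\frac12\Big(f(z',v^+)-\tau\langle\pi'-\nu,s\rangle\Big)+\frac\tau4\sum\frac{(\pi'-\pi)^2}{\pi'+\pi},$$

where the sum runs over all coordinates. The left side is at most $f(z,v)+\zeta$. Therefore

$$f(z',v^+)\le f(z,v)+2\zeta+\tau\langle\pi-\nu,s\rangle+\tau\sum\Big[(\pi'-\pi)s-\frac{(\pi'-\pi)^2}{2(\pi'+\pi)}\Big].$$

Consider one bracket, and let $r=|\pi'-\pi|$. If $r\ge2\pi$, then $\pi'+\pi\le2r$ and the bracket is nonpositive. Otherwise $\pi'+\pi\le4\pi$, and the bracket is at most $r|s|-r^2/(8\pi)\le2\pi s^2$.

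Finally, $\langle\pi-\nu,s\rangle=-\chi(\pi)/4$ and $2\sum\pi s^2\le\chi(\pi)/8$. Taking the supremum over $z'$ completes the proof. □

## 3. Localization

Let $\mathcal V$ be the compact convex set of restrictions to $\Gamma$ of those $u\in\mathcal U^m$ for which all $u_i(0)=0$. For $\pi\in S^m$ put

$$b(\pi)=\frac{\pi-\nu}{\varepsilon(1+K\chi(\pi))}.$$

**Definition 2.** A *localization rule of length $T$* assigns a point $c^t\in(\mathbb R^\Gamma)^m$ to every sequence $\pi^1,\dots,\pi^{t-1}\in S^m$ with $t\le T$. It must have the property that no $\pi^1,\dots,\pi^T\in S^m$ and $v\in\mathcal V$ satisfy

$$\langle b(\pi^t),\,c^t-v\rangle\ge1,\qquad t=1,\dots,T. \tag{10}$$

We construct rules of length about $mK$. For $d\le2$, a utility function is described by few large coefficients and a remainder with small $\ell_1$ norm. The rate $1/T$ for convex minimization over an $\ell_1$ ball, up to logarithms, is due to [3, 16]. We need to handle both parts at once, and we do so with centers of gravity of a Laplace distribution.

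We use Grünbaum's inequality in the form of [13, Lemma 5.12]: under a log-concave probability density, every closed halfspace containing the centroid has probability at least $1/e$.

**Proposition 1.** *For $d\le2$ there is a localization rule of length at most $CmKL^{5/2}$.*

*Proof.* Consider the dyadic cubes $Q\subset[0,1]^d$ of levels $j=0,\dots,J$, with centers $y_Q$ and sides $s_Q=2^{-j}$. For each pair $(i,Q)$ take the following $d+1$ functions of $y\in\Gamma$, placed in the $i$th component:

$$\mathbb 1_Q(y),\qquad \mathbb 1_Q(y)\,(y-y_Q)_r/s_Q,\quad r=1,\dots,d.$$

Let $\Phi$ be the matrix with these columns. Call $(i,Q)$ and its coefficients *coarse* if $2^{-jd}\ge1/K$ or $\nu_i(Q)\ge1/K$, and *fine* otherwise. Subscripts $\mathrm c$ and $\mathrm f$ denote the two parts of a coefficient vector. The number of coarse coefficients is $M\le3mK(J+1)$.

*Step 1: representation.* We claim that every $v\in\mathcal V$ equals $\Phi a^*$ with

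$$|a^*_{\mathrm c}|_1\le CM,\qquad|a^*_{\mathrm f}|_1\le CmL\,\varepsilon K^2. \tag{11}$$

Fix a component $u\in\mathcal U$. Let $l_Q\ge u$ be an affine function that touches $u$ at $y_Q$. On $\Gamma$ we have $u=\sum_Q(l_Q-l_{Q'})\mathbb 1_Q$, where $Q'$ is the parent of $Q$, and $l_{Q'}=0$ when $Q$ is the unit cube. Put

$$\kappa_Q=\sum_{r=1}^d\big[2u(y_Q)-u(y_Q+s_Qe_r)-u(y_Q-s_Qe_r)\big].$$

Since $d\le2$, the cube $Q$ lies in the convex hull of the points $y_Q\pm s_Qe_r$. The function $l_Q-u$ is convex and nonnegative, and its values at these points sum to $\kappa_Q$. Thus $0\le l_Q-u\le\kappa_Q$ on $Q$. It follows that the coefficients of $Q$ are at most $2(\kappa_Q+\kappa_{Q'})$ in absolute value. Those of the unit cube are at most $d$.

Along a row of cubes of level $j$, the second differences in the direction of the row telescope to at most $2^{-j}$. Hence

$$\sum_{Q\text{ of level }j}\kappa_Q\le d\,2^{j(d-2)}.$$

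In particular, all coefficients are bounded by $C$. At a level containing fine cubes, $2^{j(d-2)}\le K^{1-2/d}=\varepsilon K^2$. Summing over levels and components proves (11).

*Step 2: size of the cuts.* Let $\beta=\Phi^\top b(\pi)$ and $\chi=\chi(\pi)$. Every coordinate of $\beta$ is at most $2/\varepsilon$ in absolute value.

For a pair $(i,Q)$, let $g=\sum_{y\in Q}|\pi_i(y)-\nu_i(y)|$, and let $\chi_{iQ}$ be the corresponding part of the sum $\chi$. The Cauchy–Schwarz inequality gives $g^2\le\chi_{iQ}(2\nu_i(Q)+g)$. Therefore $g^2\le4\chi_{iQ}\nu_i(Q)+\chi_{iQ}^2$. Over the fine pairs of one level, these bounds sum to at most

$$4\chi/K+\chi^2\le2(1+K\chi)^2/K^2.$$

Consequently

$$|\beta_{\mathrm f}|\le B:=\frac{\sqrt{6(J+1)}}{\varepsilon K}. \tag{12}$$

*Step 3: the rule.* Put $\sigma=1/(4B\log(4T))$. Let $\mu$ be the probability measure with density proportional to $\exp(-|a_{\mathrm c}|_1-|a_{\mathrm f}|_1/\sigma)$. Let $R_0$ be the whole coefficient space. Given $R_{t-1}$, let $a^t$ be the centroid of $\mu$ restricted to it, and set

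$$c^t=\Phi a^t,\qquad \beta^t=\Phi^\top b(\pi^t),\qquad R_t=\{a\in R_{t-1}:\langle\beta^t,a-a^t\rangle\le0\}.$$

All these sets have positive measure, by Grünbaum's inequality.

Suppose that (10) holds with $v=\Phi a^*$. Then all $\beta^t\ne0$, and so

$$\mu(R_T)\le(1-1/e)^T. \tag{13}$$

Let $E$ be the set of vectors $\xi$ whose coarse coordinates are at most $\varepsilon/(4M)$ in absolute value and which satisfy $\langle\beta^t_{\mathrm f},\xi_{\mathrm f}\rangle\le1/2$ for all $t$. By (10), $a^*+E\subset R_T$. By (12),

$$\int\exp\frac{\langle\beta^t_{\mathrm f},\xi_{\mathrm f}\rangle}{2\sigma B}\,d\mu(\xi)=\prod_{j\text{ fine}}\Big(1-\frac{(\beta^t_j)^2}{4B^2}\Big)^{-1}\le\frac43.$$

So each of the $T$ conditions on $\xi_{\mathrm f}$ fails with probability at most $1/(3T)$. By independence, $\mu(E)\ge\frac12(\varepsilon/(8M))^M$.

Translation by $a^*$ multiplies the density by at least $\exp(-|a^*_{\mathrm c}|_1-|a^*_{\mathrm f}|_1/\sigma)$. With (11) and (13), this gives

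$$T\le CmK\big(L^2+L^{3/2}\log(4T)\big).$$

This is false for $T=\lceil C'mKL^{5/2}\rceil$ if the constant $C'$ is large enough. □

For $d\ge3$ we prove only that a rule exists. The combination of a minimax argument with covers at many scales follows the approach of [3]. The Gaussian change of measure is that of [12].

We also use Bronshtein's theorem [2]: for every $\rho>0$, the functions $u\in\mathcal U$ with $u(0)=0$ have a $\rho$-net, in the uniform norm on $[0,1]^d$, with at most $\exp(C\rho^{-d/2})$ elements.

**Proposition 2.** *For $d\ge3$ there is a localization rule of length at most $CmKL^2$.*

*Proof.* Let $\bar d=\max(d,4)$. Then $\varepsilon K=K^{-2/\bar d}$ and $1/\varepsilon\le K^{3/2}$.

*Step 1: a random opponent.* A *position* is a sequence of at most $T$ pairs $(c,\pi)\in\mathcal V\times S^m$. A position of length $T$ is *lost* if (10) holds for some $v\in\mathcal V$. A shorter position is lost if for every $c\in\mathcal V$ some extension by a pair $(c,\pi)$ is lost. If the empty position is not lost, we obtain a rule by always choosing a point $c$ with no lost extension. Suppose therefore that it is lost.

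With a pair $(c,\pi)$ associate the affine function $g(v)=1+\langle b(\pi),v-c\rangle$, which equals $1$ at $c$. At a lost position of length less than $T$, the open sets $\{g>1/2\}$ of the lost extensions cover $\mathcal V$. Choose a finite subcover. By the minimax theorem, some convex combination of the corresponding functions is at least $1/2$ on $\mathcal V$.

Drawing the extensions with these weights gives a random sequence $g_1,\dots,g_T$ with finitely many paths. Let $\mathbb E_{t-1}$ and $P_{t-1}$ refer to the $t$th draw, given the earlier ones. Their argument $v$ is always held fixed. We have

$$\mathbb E_{t-1}\,g_t(v)\ge\tfrac12\quad\text{for all } v\in\mathcal V. \tag{14}$$

On the other hand, every path has a point $v\in\mathcal V$ with $g_t(v)\le0$ for all $t$.

*Step 2: scales.* Write $b(\pi)=b'+b''$, where $b'$ is the part on the coordinates with $\pi\le2\nu$. On those coordinates $\pi+\nu\le3\nu$, and on the others $\pi+\nu\le3(\pi-\nu)$. Therefore

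$$\sum\frac{(b')^2}{\nu}\le\frac1{\varepsilon^2K},\qquad|b''|_1\le\frac3{\varepsilon K}. \tag{15}$$

Points of $\mathcal V$ have coordinates in $[0,d]$, so $g_t\le5dmK$ on $\mathcal V$. Let $s$ run over the powers of two in $[1/4,5dmK]$. Their number is $n_0\le CL$. Since $g_t\le\frac14+\sum_ss\,\mathbb 1[g_t>s]$, inequality (14) implies, on every path and for every $v\in\mathcal V$,

$$\frac T4\le\sum_ss\,\Sigma_s(v),\qquad\Sigma_s(v):=\sum_{t=1}^TP_{t-1}[g_t(v)>s]. \tag{16}$$

*Step 3: a bound at each scale.* For a given $s$, take a $\rho$-net of $\mathcal V$ in the maximum norm, with $\rho=\varepsilon K\sqrt s/24$. We may choose it so that the logarithm of its size is at most $Cm\rho^{-\bar d/2}\le CmK/s$. Under a measure $\mu_s$, let $v^0$ be uniform on the net, and let $\xi$ be an independent centered Gaussian vector with covariance $\sigma^2I$, where

$$\sigma^2=\frac{s^2\varepsilon^2K}{32\log(16T)}.$$

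Define

$$\tilde g_t=g_t(v^0)+\Big\langle\frac{b'_t}{\sqrt\nu},\xi\Big\rangle,\qquad F_s=\prod_{t=1}^T\mathbb 1[\tilde g_t\le s/2]\,\exp\big(P_{t-1}[\tilde g_t>s/2]\big).$$

For fixed $(v^0,\xi)$, the mean of $F_s$ over paths is at most $1$, because $(1-p)e^p\le1$. Hence some path satisfies $\int F_s\,d\mu_s\le n_0$ for all $s$. Fix this path, and fix $v\in\mathcal V$ with $g_t(v)\le0$ for all $t$.

Under a second measure $\mu_s'$, let $v^0$ be a net point within $\rho$ of $v$, and shift the mean of $\xi$ to $\sqrt\nu\,(v-v^0)$. The relative entropy $I_s$ of $\mu_s'$ with respect to $\mu_s$ satisfies

$$I_s\le\frac{CmK}s+\frac{m\rho^2}{2\sigma^2}\le\frac{CmK\log(16T)}s.$$

Consider any possible $t$th draw. By (15), under $\mu_s'$ the difference $\tilde g_t-g_t(v)$ is Gaussian. Its mean is at most $\sqrt s/8\le s/4$ in absolute value, and its variance is at most $\sigma^2/(\varepsilon^2K)$. Thus

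$$\mu_s'\big[\,|\tilde g_t-g_t(v)|>s/2\,\big]\le\frac1{8T}.$$

By the union bound and Markov's inequality, there is an event $E$ with $\mu_s'(E)\ge3/4$ on which

$$\tilde g_t\le s/2\ \text{ for all } t,\qquad\sum_tP_{t-1}\big[\,|\tilde g_t-g_t(v)|>s/2\,\big]\le1.$$

On $E$ we have $F_s\ge\exp(\Sigma_s(v)-1)$. Relative entropy does not increase when we pass to the partition $\{E,E^c\}$, so $I_s\ge\frac34\log(1/\mu_s(E))-\log2$. It follows that

$$\Sigma_s(v)\le2+\log n_0+\tfrac43I_s.$$

Substitution in (16) gives $T\le CmKL\log(16T)$. This is false for $T=\lceil C'mKL^2\rceil$ if $C'$ is large enough. □

## 4. Decomposition

Fix a localization rule of length $T\le CmKL^{5/2}$, and put

$$\alpha=\frac{\tau}{8\varepsilon K}=\frac1{8mK\log N},\qquad\zeta=\frac{\alpha\varepsilon}2,\qquad T'=\Big\lceil\frac1\alpha\log\frac3\varepsilon\Big\rceil.$$

The following procedure tests a level $\ell\ge-5\varepsilon$. Its trial points are formed as in accelerated level methods [11]. It starts with $\bar v=0$ and repeats three steps.

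1. Let $c$ be the point that the rule assigns to the vectors $\pi$ of the null steps made so far. Put $v=(1-\alpha)\bar v+\alpha c$.
2. Solve (4) with $u_i=u_{v_i}$ and tolerance $\zeta$. For the returned point $z$, put $\pi=\pi(z,v)$ and $A(w)=f(z,v)+\langle\pi-\nu,w-v\rangle$.
3. If $A(c)\ge\ell+\varepsilon(1+K\chi(\pi))$, record $(z,\pi,A)$ and keep $\bar v$ (*null step*). Otherwise replace $\bar v$ by the point $v^+$ of (8) (*serious step*).

The procedure stops as soon as it has made $T$ null steps or $T'$ serious steps.

**Lemma 3.** *If the procedure makes $T'$ serious steps, then $\sup_Z\varphi\le\ell+4\varepsilon$. If it makes $T$ null steps, then the records determine a convex combination $\bar z$ of the returned points with $\varphi(\bar z)\ge\ell-2\varepsilon$.*

*Proof.* By Lemma 1(iii), $A\le f(z,\cdot)\le D$. In a serious step,

$$f(z,v)=(1-\alpha)A(\bar v)+\alpha A(c)\le(1-\alpha)D(\bar v)+\alpha(\ell+\varepsilon)+\frac{\tau\chi(\pi)}8.$$

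Lemma 2 cancels the last term:

$$D(v^+)-\ell-2\varepsilon\le(1-\alpha)\big(D(\bar v)-\ell-2\varepsilon\big).$$

Initially $D(\bar v)-\ell-2\varepsilon\le3$. After $T'$ serious steps, therefore, $D(\bar v)\le\ell+3\varepsilon$. Lemma 1(i) gives the first assertion.

Now let $(z^t,\pi^t,A_t)$, $t=1,\dots,T$, be the records of the null steps. For every $v\in\mathcal V$, inequality (10) fails for some $t$. For that $t$,

$$A_t(v)=A_t(c^t)-\langle\pi^t-\nu,c^t-v\rangle>\ell.$$

By the minimax theorem, there are convex weights $q_t$ with $\sum_tq_tA_t\ge\ell$ on $\mathcal V$. Put $\bar z=\sum_tq_tz^t$. Lemma 1(ii) and concavity give, for every $u\in\mathcal U^m$,

$$\ell\le\lambda h(\bar z)+\sum_i\mathbb E[u_i(G_i(\bar z))-u_i(Y_i)]+2\varepsilon.$$

The infimum of the right side over $u$ is $\varphi(\bar z)+2\varepsilon$. □

It remains to search over the level $\ell$ and the weight $\lambda$. The second search takes the place of a constraint qualification.

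**Theorem 1.** *For every $m$, $d$ and $\varepsilon\in(0,1/2]$ there is a decomposition method that finds an $\varepsilon$-solution of every problem* (1)–(2) *satisfying* (A)*, using at most*

$$C\,m\,\varepsilon^{-\gamma}\log^4(2m/\varepsilon)$$

*expected utility subproblems* (4)*, each solved with tolerance $\varepsilon^{1+\gamma}/(Cm\log(2m/\varepsilon))$. Here $\gamma=d/(d+2)$ for $d\ne3$, and $\gamma=2/3$ for $d=3$.*

*Proof.* Fix $\lambda\in(0,1]$. By (A), $0\le\sup_Z\varphi\le1$. Consider the levels $j\varepsilon$, for integers $j$ from $-5$ to $\lceil1/\varepsilon\rceil+3$. By Lemma 3, the procedure produces a point at the lowest level and an upper bound at the highest.

Bisection, with at most $CL$ runs, finds a level $j\varepsilon$ that produces a point while $(j+1)\varepsilon$ produces a bound. That point $z_\lambda$ maximizes $\varphi$ within $\delta:=7\varepsilon$. Since $\sup_Z\varphi\ge\lambda h^*$,

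$$\lambda\big(h(z_\lambda)-h^*\big)\ge\Delta(z_\lambda)-\delta. \tag{17}$$

If $\Delta(z_1)\le2\delta$, then $z_1$ is a $2\delta$-solution. Suppose that $\Delta(z_1)>2\delta$. For $\lambda\le\varepsilon$, inequality (17) gives $\Delta(z_\lambda)\le2\delta$. Bisection over the exponent in $\lambda=2^{-j}$ therefore finds, in at most $C\log(2L)$ trials, a weight with

$$\Delta(z_\lambda)\le2\delta<\Delta(z_{2\lambda}).$$

Choose $t\in[0,1]$ with $(1-t)\Delta(z_\lambda)+t\Delta(z_{2\lambda})=2\delta$, and put $z=(1-t)z_\lambda+tz_{2\lambda}$. Then $\Delta(z)\le2\delta$. By (17) and $\Delta\ge0$,

$$2\lambda\big(h(z)-h^*\big)\ge(1-t)\big(2\Delta(z_\lambda)-2\delta\big)+t\big(\Delta(z_{2\lambda})-\delta\big)\ge0.$$

In both cases we have a $14\varepsilon$-solution. The number of subproblems is at most $C(T+T')L\log(2L)\le CmKL^4$. Replacing $\varepsilon$ by $\varepsilon/14$ completes the proof. □

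The method uses only values of $h$ and the distributions of the individual outcomes $G_i(z)$. The set $Z$ may therefore be a convex set of multistage policies. We do not bound the work done between subproblems. For $d\le2$ its main part is finding centroids of explicit log-concave densities. For $d\ge3$ the rule is not explicit.

## 5. Lower bounds

We construct the hard problem while the method runs, in the manner of [17]. Making each new direction orthogonal to the earlier gradients is not enough here, because a subproblem optimizes a nonlinear function exactly. The following lemma deals with this difficulty.

**Lemma 4.** *Let $\Psi(x^1,x^2)=\Psi^1(x^1)+\Psi^2(x^2)$, where $\Psi^1,\Psi^2:\mathbb R^n\to\mathbb R$ are concave. Let $V_1,\dots,V_{t-1},W\in\mathbb R^{2n}$, and let $\mathcal A\subset\mathbb R^n$ be a subspace of dimension at least $t$. For $a\in\mathcal A$ put*

$$V_t=W+(2a,-a),\qquad W'=W+(3a,-3a).$$

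*There exist a unit vector $a\in\mathcal A$, a point $x\in\operatorname{co}\{V_1,\dots,V_t\}$ and a supergradient $\theta$ of $\Psi$ at $x$ such that*

$$\langle\theta,x'-x\rangle\le0\quad\text{for all } x'\in\{V_1,\dots,V_t,W'\}. \tag{18}$$

*Proof.* Let $\delta>0$, and let $\Psi_\delta$ be obtained by mollifying $\Psi^1$ and $\Psi^2$ at scale $\delta$. For a unit vector $a\in\mathcal A$, let $z(a)$ maximize $\Psi_\delta(\sum_sz_sV_s)-\delta|z|^2$ over the simplex in $\mathbb R^t$. The maximizer is unique and depends continuously on $a$.

The simplex has dimension $t-1$, and the unit sphere of $\mathcal A$ has dimension at least $t-1$. By the Borsuk–Ulam theorem, there is a unit vector with $z(a)=z(-a)=:z$. The corresponding points of $\mathbb R^{2n}$ have the form

$$x_\pm=y\pm z_t(2a,-a),$$

with the same $y$. Put $\theta_\pm=\nabla\Psi_\delta(x_\pm)$. Concavity of each of the two summands gives

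$$\langle\theta^1_+-\theta^1_-,a\rangle\le0,\qquad\langle\theta^2_+-\theta^2_-,-a\rangle\le0.$$

These inequalities also hold if $z_t=0$, since then $\theta_+=\theta_-$. Adding the first to twice the second yields

$$\langle\theta_+,(a,-2a)\rangle+\langle\theta_-,(-a,2a)\rangle\le0.$$

For one of the two signs of $a$, therefore, $\langle\theta,W'-V_t\rangle\le0$. For that sign, optimality of $z$ gives $\langle\theta,V_s-x\rangle\le2\delta$ for all $s\le t$.

The triples $(a,z,\theta)$ stay bounded as $\delta\to0$. Since $\Psi_\delta\to\Psi$ uniformly on bounded sets, any limit point has the required properties. □

**Theorem 2.** *For every $d$ there are $c_0,\varepsilon_0>0$ with the following property. For all $m$ and $\varepsilon\le\varepsilon_0$, every decomposition method that finds an $\varepsilon$-solution of every problem satisfying* (A) *needs at least*

$$c_0\,m\,\varepsilon^{-d/(d+2)}$$

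*subproblems* (3) *in the worst case. This holds even if the subproblems are solved exactly, $H=0$, $Z$ is a simplex, the $G_i$ are linear with values in $[0,1]^d$, and there are at most $C\varepsilon^{-d/(d+2)}$ equally likely scenarios.*

*Proof.* Let $k=\lfloor(2^{14}\varepsilon)^{-1/(d+2)}\rfloor$, and choose $\varepsilon_0$ so that $k\ge5$. Put

$$\rho=\frac1{4k},\qquad n=mk^d,\qquad T=\lfloor n/5\rfloor.$$

We show that $T$ subproblems do not suffice. We may assume that the method submits exactly $T$.

*Step 1: scenarios and outcomes.* Divide $[0,1]^d$ into $k^d$ equal cubes. The scenarios are the triples $(c,\sigma,r)$, where $c$ is the center of a cube, $\sigma=\pm1$ and $r\in\{1,2\}$. They are equally likely. The benchmarks are

$$Y_i(c,\sigma,1)=c,\qquad Y_i(c,\sigma,2)=c+\sigma\rho e_1.$$

Index the coordinates of $\mathbb R^n$ by the pairs $(i,c)$. A point $x=(x^1,x^2)\in\mathbb R^{2n}$ defines the outcomes

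$$X_i[x](c,\sigma,r)=c+\sigma\rho\Big(\frac12+\frac{x^r_{ic}}{12}\Big)e_1.$$

If $|x|_\infty\le6$, the two outcomes with given $(c,\sigma)$ lie on the segment from $c$ to $c+\sigma\rho e_1$. If also $x^1+x^2=0$, they are symmetric about its midpoint, and hence $X_i[x]\succeq Y_i$ for all $i$.

Each scenario involves only one of $x^1$ and $x^2$. The objective of any subproblem (3), as a function of $x$, therefore has the form required in Lemma 4.

*Step 2: the answers.* We construct orthonormal vectors $a_1,\dots,a_T$, and write

$$w_t=a_1+\dots+a_t,\qquad W_t=(3w_t,-3w_t),\qquad V_t=W_{t-1}+(2a_t,-a_t).$$

When the $t$th subproblem $\Psi_t$ arrives, let $\mathcal A$ consist of the vectors that

- are orthogonal to $\mathbf 1$ and to $a_s,\theta_s^1,\theta_s^2$ for all $s<t$;
- vanish on the coordinates where $|w_{t-1}|\ge1$.

Freezing large coordinates is a device from discrepancy theory; see [14]. At most $|w_{t-1}|^2=t-1$ coordinates are frozen, so $\dim\mathcal A\ge n-4t+3\ge t$.

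Lemma 4, with $W=W_{t-1}$, supplies $a_t$, a point $x_t\in\operatorname{co}\{V_1,\dots,V_t\}$ and a supergradient $\theta_t$. The solver returns the convex weights of $x_t$.

By induction $|w_t|_\infty\le2$. Since $V_t=(w_{t-1}+2w_t,\,-2w_{t-1}-w_t)$, all the points $V_t$ and $W_t$ lie in $[-6,6]^{2n}$.

*Step 3: the problem.* Let $Z$ be the simplex in $\mathbb R^{T+2}$, and let $\hat z$ be the point that the method names. Assign $V_1,\dots,V_T$ to the first $T$ coordinates. Of the last two coordinates, assign $W_T$ to one on which $\hat z\le1/2$, and a copy of $V_1$ to the other. Let $x(z)$ be the resulting convex combination, and put $G_i(z)=X_i[x(z)]$. The vertex carrying $W_T$ is feasible, so (A) holds.

All the answers are exact for this problem. Indeed, for $s>t$ the vectors $V_s-W_t$ and $W_T-W_t$ are orthogonal to $\theta_t$. Thus (18) extends to all vertices, and $x_t$ maximizes $\Psi_t$ on $x(Z)$.

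*Step 4: the violation.* Put $\beta=\rho(2\cdot\mathbf 1+w_T)/16$. Its coordinates lie in $[0,\rho/4]$. Define

$$u_i(y)=\frac12\sum_{j=1}^dy_j-\frac{|y|^2}8+\min_c\Big\{\frac{|y-c|^2}8-\beta_{ic}|y_1-c_1|\Big\}.$$

The quadratic terms cancel, so $u_i$ is a minimum of affine functions with partial slopes in $[0,1]$. Hence $u_i\in\mathcal U$.

On the segment from $c-\rho e_1$ to $c+\rho e_1$, the term of $c$ is at most $\rho^2/8$. Every other center is at a distance $r\ge3\rho$, so its term is at least $r(r-2\rho)/8\ge3\rho^2/8$. On this segment, then, $u_i$ equals an affine function minus $\beta_{ic}|y_1-c_1|$. The affine parts cancel by the symmetry in $\sigma$. For $|x|_\infty\le6$ we obtain

$$\sum_i\mathbb E\big[u_i(Y_i)-u_i(X_i[x])\big]=\frac{\rho}{24k^d}\langle\beta,x^1+x^2\rangle.$$

At $V_t$ we have $x^1+x^2=a_t$ and $\langle\beta,a_t\rangle=\rho/16$. At $W_T$ the expression vanishes. Since $\hat z$ gives weight at least $1/2$ to the points $V_t$,

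$$\Delta(\hat z)\ge\frac{\rho^2}{768\,k^d}=\frac1{12288\,k^{d+2}}>\varepsilon.\qquad\square$$

For $m=d=1$, the hard problem is a portfolio problem with equally likely returns, like the example of [8].

We finish with the price subproblems used in that paper. The argument is of the kind known for linear optimization oracles [10].

**Proposition 3.** *Let $m=d=1$ and $\varepsilon<1/48$. A decomposition method that uses only subproblems* (5)*, even solved exactly, needs at least $(48\varepsilon)^{-2}$ of them in the worst case to find an $\varepsilon$-solution under* (A).

*Proof.* Suppose that $T\ge1$ subproblems suffice. Take $n=8T$ equally likely scenarios, $H=0$ and $Y=1/2$. We construct orthogonal vectors $\xi_t\in[-1,1]^n$ and put $w_t=\xi_1+\dots+\xi_t$.

When the price $\theta_t$ arrives, consider the points of the cube that are orthogonal to $\mathbf 1,\xi_1,\dots,\xi_{t-1},\theta_1,\dots,\theta_t$ and vanish where $|w_{t-1}|\ge2\sqrt T$. These are at most $2T+n/4=n/2$ equations. Let $\xi_t$ be a vertex of this polytope. At least half of its coordinates equal $\pm1$.

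Asset $t$ has return $(1+\xi_t)/2$, and the solver returns the best of the first $t$ assets. At the end we add two assets: a riskless one with return $1/2$, which is feasible, and a copy of asset 1. As before, we place them so that the final portfolio has weight at most $1/2$ on the riskless asset. Under $\theta_t$, the riskless asset and assets $t+1,\dots,T$ have the same value as asset $t$. Thus all answers are exact.

Let $(1+\xi)/2$ be the return of the final portfolio. We have $\mathbb E\xi=0$, $\mathbb E[w_T\xi]\ge1/4$ and $|w_T|_\infty\le3\sqrt T$. The violation at $\eta=1/2$ is therefore

$$\tfrac14\,\mathbb E|\xi|\ge\frac1{48\sqrt T}.\qquad\square$$

Theorems 1 and 2 agree up to logarithmic factors for every $d\ne3$. For $d=3$ they leave the exponent between $3/5$ and $2/3$. Our lower bounds do not cover randomized methods.
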